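# Calibration Without Disparate Treatment in Kidney Paired Donation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration criterion of Zhang, Dai and Li asks a kidney paired donation (KPD) program to select two protected groups at nearly equal rates within each sensitization level. We ask whether an *impartial* rule can meet it. Under such a rule, a patient's selection probability may depend on everyone's protected feature except her own. On any graph, impartial calibration forces a form of individual fairness. If type O patients outnumber type O donors at every level, an exactly calibrated impartial rule performs no transplants. We then study random pools of $N$ pairs. When the protected feature is independent of blood type within levels, calibration alone is asymptotically free. Yet the best impartial rule performs only $\Theta(\sqrt N)$ transplants at the recommended tolerances. Efficiency can be restored by a larger tolerance, a small dependence on one's own feature, or a small probability of violation, and each has threshold $N^{-1/2}$. Association with blood type can also restore it. At the recommended tolerances, the threshold strength of association is of order $\sqrt{\log N/N}$. Above this threshold, under a regularity condition, a linear program gives the exact limiting price.

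## 1. Introduction

### 1.1. Calibrated KPD programs

A KPD program arranges cycles of transplants among incompatible donor-patient pairs. Zhang, Dai and Li (2025) propose that selection should be conditionally independent of a protected feature, such as race, given the sensitization level. They enforce this by optimizing a lottery over exchange plans, subject to a tolerance on the difference between the groups' selection rates at each level. Their recommended tolerances amount to at most half a patient. Their random graph analysis gives an asymptotic price of zero when the groups have the same blood type distribution within each level.

### 1.2. The use of a patient's own protected feature

The optimal lottery reads the protected feature, so a patient's chance of a transplant may change when only her recorded race changes. This is disparate treatment in the technical sense of the fairness literature. If the feature is self-reported, it also rewards misreporting.

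Ignoring the feature does not help, because a lottery that cannot see the groups cannot correct a chance imbalance between them. There is, however, a much larger class of rules without disparate treatment. Each patient's selection probability may depend on the features of all the *other* patients, which reveal the imbalance almost perfectly. Our question is whether such rules can be calibrated, and at what price.

### 1.3. Impartiality in general decision-making problems

The requirement that an agent's report not affect her own outcome is called *impartiality* in peer evaluation (de Clippel et al., 2008; Holzman and Moulin, 2013). The cost of pursuing group targets with blind rules is studied by Chan and Eyster (2003), Fryer et al. (2008) and Lipton et al. (2018). These papers show that blind rules work through proxies and lose efficiency. Lipton et al. also remark informally that only trivial solutions remain when there is no informative proxy.

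The theory in these papers imposes parity on a population, where it holds automatically if the protected feature is independent of everything else. Calibration is imposed on each realized pool, and we find that independence is then a worst case. The closest finite-sample result we know is Theorem 4.1 of Zhu and Ryzhov (2022). It says that a hiring policy that is exactly fair under an unknown distribution cannot use the candidates' covariates. Our bounds apply even when the distribution is known, and they have the correct order in the tolerance.

We borrow three ideas. Reading weights on the edges of the Boolean lattice as a flow underlies Weber's (1988) characterization of random-order values. Concentrating errors on a few profiles is familiar from hat-guessing games (Ebert, 1998), and Aggarwal et al. (2005) use such games to design bid-independent auctions. The shortage of type O donors is central to Roth et al. (2007).

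### 1.4. Our contributions

First, we show that impartial calibration implies individual fairness on average, with an $L_2$ radius that does not grow with the pool (Proposition 1). This holds on every graph.

Second, for independent features, we determine the best attainable number of transplants up to a constant factor. We also locate the thresholds for three relaxations (Proposition 2).

Third, for associated features, we find how strong the association must be to help, and we compute the limiting price (Proposition 3). Populations arbitrarily close to independence can have price zero, although the price at independence is one.

## 2. Review of calibrated KPD programs

### 2.1. Exchange plans and blood types

Let $G=(V,E)$ be a compatibility graph on $N$ pairs. An exchange plan is a set of disjoint cycles of length two or three. Let $\mathcal P(G)\subseteq[0,1]^V$ be the set of vectors $\pi$ of selection probabilities produced by lotteries over plans. It is convex and contains $0$. The utility is the expected number of transplants, $T=\sum_v\pi_v$.

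The sensitization levels partition $V$ into $V_1,\dots,V_M$, of sizes $n_j\ge2$. Write $T_j=\sum_{v\in V_j}\pi_v$. Put
$$w_v=1\{\text{the patient of }v\text{ has type O}\}-1\{\text{the donor of }v\text{ has type O}\}.$$
Let $\bar w_j$ be the mean of $w$ on $V_j$, and let $h_v=\bar w_j-w_v$ for $v\in V_j$. Type O patients need type O donors, so $\sum_vw_v\pi_v\le0$. Equivalently,
$$\sum_j\bar w_jT_j\le\sum_vh_v\pi_v\qquad\text{for all }\pi\in\mathcal P(G).\tag{1}$$

### 2.2. The calibration constraint

A *profile* $a\in\{0,1\}^V$ lists the protected features, which we call labels. Let $k_j$ be the number of ones in $V_j$, and let $\bar a_j=k_j/n_j$. A *rule* assigns a vector $\pi(a)\in\mathcal P(G)$ to every profile.

For $0<k_j<n_j$, let $\Gamma_j(a)$ be the mean of $\pi_v(a)$ over the ones in $V_j$ minus its mean over the zeros. It is convenient to measure this gap in patients:
$$S_j(a)=\sum_{v\in V_j}(a_v-\bar a_j)\pi_v(a)=\frac{k_j(n_j-k_j)}{n_j}\,\Gamma_j(a).\tag{2}$$
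The sum is zero when one group is absent. A rule is *$s$-calibrated* if $|S_j(a)|\le s$ for all $j$ and $a$.

Zhang et al. require $|\Gamma_j|\le l_j$. They recommend the *weak tolerance* $l_j=0.5/\min\{k_j,n_j-k_j\}$ or the *strong tolerance* $l_j=0.5/\max\{k_j,n_j-k_j\}$. Each implies $\frac12$-calibration, and each is implied by $\frac1{2N}$-calibration.

## 3. Impartial calibration on a fixed graph

### 3.1. Formulation

Write $a^v$ for the profile $a$ with coordinate $v$ set to zero. A rule is *$\varepsilon$-impartial* if
$$|\pi_v(a)-\pi_v(a^v)|\le\varepsilon\qquad\text{for all }a\text{ and }v.$$
It is *impartial* if this holds with $\varepsilon=0$. For patients who want a transplant, impartiality is equivalent to truthful reporting of the label being a dominant strategy.

A *blind* rule is one that does not depend on $a$ at all. Blind calibration is very restrictive. Give label one to the patients whose $\pi_v$ exceeds the mean of their level. Then (2) shows that the absolute deviations from that mean sum to at most $2s$ in each level. Since $|h_v|\le2$, inequality (1) gives $T\le4Ms/\min_j\bar w_j$ whenever all $\bar w_j$ are positive. Impartial rules will do much better than this.

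### 3.2. Calibration implies individual fairness

Individual fairness (Farnadi et al., 2021) bounds the distance from $\pi$ to a constant vector. Let $\nu_j$ be the law that draws $k_j$ uniformly from $\{0,\dots,n_j\}$ and then places the ones uniformly in $V_j$. Put $\nu=\bigotimes_j\nu_j$. The average $\pi^\nu=\mathbb E_\nu\pi(a)$ belongs to $\mathcal P(G)$.

**Proposition 1.** *Let $G$ be any graph.*

*(a) Suppose an impartial rule satisfies $|\Gamma_j(a)|\le l_j(k_j)$ whenever $0<k_j<n_j$. Let $m_j$ be the mean of $\pi^\nu$ on $V_j$. Then*
$$\Big\{\sum_{v\in V_j}(\pi^\nu_v-m_j)^2\Big\}^{1/2}\le\beta_j:=\sum_{k=1}^{n_j-1}l_j(k)\sqrt{\frac{k(n_j-k)}{n_j(n_j-1)}},$$
*and consequently*
$$\sum_j\bar w_j\,\mathbb E_\nu T_j\le\sum_j\beta_j\Big(\sum_{v\in V_j}h_v^2\Big)^{1/2}.\tag{3}$$
*Here $\beta_j\le3.15s$ for $s$-calibration, and $\beta_j\le1/2$ for the strong tolerance.*

*(b) A nonzero, impartial, $0$-calibrated rule exists if and only if $\mathcal P(G)$ contains a nonzero vector that is constant on each level. In particular, if all $\bar w_j>0$, every impartial $0$-calibrated rule performs no transplants at any profile.*

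## 4. Price of impartial calibration under random graph models

We use the blood type model of Zhang et al. A *type* $t$ consists of a donor blood type, a patient blood type and a level. Let $\mathcal T_j$ be the set of types at level $j$. The $N$ vertices have independent types, with fixed probabilities $\mu_t>0$. Given the types, each ABO-compatible edge into level $j$ is present independently with probability $1-r_j>0$. Given the graph $G_N$, the labels are independent, and a vertex of type $t$ has label one with probability $e_t\in(0,1)$.

We assume throughout that
$$\sum_{t\in\mathcal T_j}\mu_tw_t>0\qquad\text{for every }j.\tag{4}$$
This holds whenever donor and patient blood types are exchangeable within a level before compatible pairs are discarded. Indeed, a pair with an O patient and a non-O donor always enters the pool, while the reversed pair enters with probability $r_j<1$.

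Rules may depend on $G_N$ and on all population parameters. Probabilities and expectations over labels are conditional on $G_N$, and "almost surely" refers to the graphs. Define
$$\mathrm{Val}_N(s,\varepsilon,\gamma)=\sup\Big\{\mathbb ET:\ \text{the rule is }\varepsilon\text{-impartial and }\Pr\big(\max_j|S_j|>s\big)\le\gamma\Big\}.$$
The case $\gamma=0$ is $s$-calibration. The *price* is $1-\mathrm{Val}_N/\mathrm{Opt}(G_N)$, where $\mathrm{Opt}(G_N)$ is the unconstrained maximum number of transplants.

A *pattern* is an ABO-compatible cyclic sequence of two or three types. Let $\mathcal K$ be the convex cone generated by the type-count vectors of patterns, and put
$$\mathcal X=\{x:\ 0\le x_t\le1,\ (\mu_tx_t)_t\in\mathcal K\},\qquad \rho=\max_{x\in\mathcal X}\sum_t\mu_tx_t.$$
Then $\mathrm{Opt}(G_N)/N\to\rho>0$ almost surely. This is the linear program in the proof of Proposition 1 of Zhang et al.; see also Lemma S2 below.

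### 4.1. Independent protected features

The following quantity adds up the disparate impact and the disparate treatment of a rule:
$$Z(a)=\sum_j|S_j(a)|+\sum_v|\pi_v(a)-\pi_v(a^v)|.$$

**Proposition 2.** *Suppose $e_t=q_j$ for all $t\in\mathcal T_j$, with $q_j\in(0,1)$ fixed. There are constants $c,C>0$, depending only on the population, such that the following hold almost surely.*

*(a) For all large $N$ and all $s,\varepsilon\ge0$,*
$$c\min\{N,\sqrt N(s+N\varepsilon)\}\le\mathrm{Val}_N(s,\varepsilon,0)\le C\min\{N,\sqrt N(s+N\varepsilon)\}.$$
*Under either recommended tolerance, the best impartial rule has $\mathbb ET=\Theta(\sqrt N)$.*

*(b) Every sequence of rules with $\mathbb EZ=o(\sqrt N)$ has $\mathbb ET=o(N)$.*

*(c) The price at $(s_N,\varepsilon_N,\gamma_N)$ converges to*
$$\begin{cases}1&\text{if }\ \sqrt N\,(s_N/N+\varepsilon_N+\gamma_N)\to0,\\[2pt]0&\text{if }\ \sqrt N\,(s_N/N+\varepsilon_N+\gamma_N)\to\infty.\end{cases}$$

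Calibration alone and impartiality alone are thus both asymptotically free. Together, at the recommended tolerances, they cost almost every transplant. A blind rule then performs $O(1)$ transplants, the best impartial rule $\Theta(\sqrt N)$, and the best rule that uses patients' own labels $\Theta(N)$.

Part (c) also offers a remedy. For any $\gamma_N\gg N^{-1/2}$, there is an asymptotically efficient rule that is exactly impartial, and exactly calibrated with probability at least $1-\gamma_N$.

### 4.2. Associated protected features

Now let
$$e_t=q_j+\delta_Nd_t\qquad(t\in\mathcal T_j),$$
where $\delta_N\in(0,1]$ is the strength of association. The direction $d$ is fixed and does not vanish identically on any level. We assume $\sum_{t\in\mathcal T_j}\mu_td_t=0$ and $0<q_j+d_t<1$. Define
$$\rho_d=\max\Big\{\sum_t\mu_tx_t:\ x\in\mathcal X,\ \ \sum_{t\in\mathcal T_j}\mu_td_tx_t=0\ \text{ for all }j\Big\}.\tag{5}$$
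This is the value of the best blind policy that is calibrated only at the population level.

**Proposition 3.** *Let $0<s_N\le1$ and $\Lambda_N=\log(N/s_N)$. Almost surely, the price at $(s_N,0,0)$ behaves as follows.*

*(a) If $N\delta_N^2/\Lambda_N\to0$, it converges to $1$.*

*(b) If $N\delta_N^2/\Lambda_N\to\infty$, its lower limit is at least $1-\rho_d/\rho$. If, in addition, some feasible point of (5) is interior to $\mathcal X$, it converges to $1-\rho_d/\rho$.*

Both recommended tolerances correspond to $\Lambda_N\asymp\log N$, so the transition is at $\delta_N\asymp\sqrt{\log N/N}$. For a fixed population satisfying the interior condition, any slack $s_N=e^{-o(N)}$ attains $\rho_d$. By Proposition 1, slack zero attains nothing.

Association helps because it gives the rule a means of correction. By slightly favoring the types in which one group is common, the rule can offset a chance imbalance without reading the beneficiaries' own labels.

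The limit depends on the direction of association and not on its strength. We give two examples with $\delta_N$ constant and arbitrarily small.

In the first, $d$ is supported on the A–A and B–B types. The constraints in (5) then say that these two types have equal rates at each level. Either rate can be raised on its own, by adding cycles within the type. Hence the interior condition holds, and both rates equal one at an unconstrained optimum. The price tends to $0$.

In the second, $d_t$ is proportional to $w_t$ minus its population mean on the level. The constraints in (5), together with $\sum_t\mu_tw_tx_t\le0$ and (4), force $x=0$. The price tends to $1$.

## 5. Numerical illustration

Proposition 1 is informative for small pools. Take the level sizes $(70,20,10)$ and the values $r_j=0.05,0.45,0.9$ from the first simulation of Zhang et al. Use the frequencies $(0.45,0.40,0.11,0.04)$ for blood types O, A, B and AB. The expected numbers of pairs with $w_v=1$ and $w_v=-1$ round to $(45,2)$, $(8,3)$ and $(3,2)$ at the three levels.

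For any graph with these counts, (3) under the strong tolerance reads
$$\tfrac{43}{70}\,\mathbb E_\nu T_1+\tfrac14\,\mathbb E_\nu T_2+\tfrac1{10}\,\mathbb E_\nu T_3\le\tfrac12\big(\sqrt{20.59}+\sqrt{9.75}+\sqrt{4.9}\big)<4.94.$$
Averaged over $\nu$, an impartial rule therefore transplants fewer than $8.1$ of the 70 lowly sensitized patients. The supply of type O donors alone would allow 32.

## 6. Discussion

At the recommended tolerances, a program that wants calibration on every pool and a non-negligible share of the possible transplants must use either patients' own protected features or a proxy for them. Each relaxation in Proposition 2 removes this conflict above the scale $N^{-1/2}$.

The upper bounds in Proposition 2 use compatibility only through (1). They therefore hold for any HLA structure and any cycle length. The constructions use the random graph model and the population parameters, and we make no claim about computing their lotteries efficiently. We leave open the constants in the critical windows and the case in which only some levels carry an association.

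## References

Aggarwal, G., A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan (2005). Derandomization of auctions. *STOC*.

Chan, J. and E. Eyster (2003). Does banning affirmative action lower college student quality? *American Economic Review* 93.

de Clippel, G., H. Moulin, and N. Tideman (2008). Impartial division of a dollar. *Journal of Economic Theory* 139.

Ebert, T. (1998). *Applications of Recursive Operators to Randomness and Complexity*. PhD thesis, UC Santa Barbara.

Farnadi, G., W. St-Arnaud, B. Babaki, and M. Carvalho (2021). Individual fairness in kidney exchange programs. *AAAI*.

Fryer, R., G. Loury, and T. Yuret (2008). An economic analysis of color-blind affirmative action. *Journal of Law, Economics, and Organization* 24.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Holzman, R. and H. Moulin (2013). Impartial nominations for a prize. *Econometrica* 81.

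Lipton, Z., A. Chouldechova, and J. McAuley (2018). Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*. arXiv:1711.07076.

Roth, A., T. Sönmez, and M. U. Ünver (2007). Efficient kidney exchange: Coincidence of wants in markets with compatibility-based preferences. *American Economic Review* 97.

Weber, R. (1988). Probabilistic values for games. In *The Shapley Value*. Cambridge University Press.

Zhang, M., X. Dai, and L. Li (2025). Fairness-aware kidney exchange and kidney paired donation. arXiv:2503.06431.

Zhu, Y. and I. Ryzhov (2022). Optimal data-driven hiring with equity for underrepresented groups. arXiv:2206.09300.

# Supplementary material

## A. Proofs

We drop the index $j$ when working within one level. The symbol $\mathbb E_k$ denotes the average over profiles of that level with exactly $k$ ones. If $\sum_vy_v=0$, the variance formula for sampling without replacement gives
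$$\mathbb E_k\Big(\sum_vy_va_v\Big)^2=\frac{k(n-k)}{n(n-1)}\|y\|_2^2.\tag{S1}$$
For a function $\varphi$ of the labels, $\Delta_v\varphi(a)$ is its value with $a_v$ set to one minus its value with $a_v$ set to zero.

The proofs of Propositions 1 and 2 rest on a summation by parts.

**Lemma S1.** *Consider one level. Suppose each function $\pi_v$ is independent of $a_v$, and $\varphi$ vanishes at the two constant profiles. Then*
$$\mathbb E_\nu\sum_v\pi_v\Delta_v\varphi=\sum_{k=1}^{n-1}\mathbb E_k[\varphi\,\Gamma].$$

*Proof.* Let $a$ have $k$ ones and $a_v=0$, and let $a'$ be obtained by setting $a_v=1$. We compare the coefficients of the common value $\pi_v(a)=\pi_v(a')$. Since $\nu(a)=k!(n-k)!/(n+1)!$, the coefficient on the left is
$$\{\nu(a)+\nu(a')\}\Delta_v\varphi(a)=\frac{k!(n-k-1)!}{n!}\,\Delta_v\varphi(a).$$
On the right it is
$$\frac{\varphi(a')}{(k+1)\binom n{k+1}}-\frac{\varphi(a)}{(n-k)\binom nk},$$
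which is the same. The terms omitted at the constant profiles are zero. ∎

**Proof of Proposition 1.**

**Step 1: The $L_2$ bound.** Fix a level and a vector $y$ on it with sum zero. Hold the other levels' labels fixed, and apply Lemma S1 to $\varphi=\sum_vy_va_v$. By (S1), $\mathbb E_{\nu_j}\sum_vy_v\pi_v\le\beta_j\|y\|_2$. Averaging over the other labels gives $\sum_vy_v\pi^\nu_v\le\beta_j\|y\|_2$. The choice $y_v=\pi_v^\nu-m_j$ proves the first inequality. The choice $y=h$, together with (1), proves (3).

**Step 2: The constants.** For the strong tolerance, $\sqrt{k(n-k)}\le\max\{k,n-k\}$ gives $\beta\le1/2$. For $s$-calibration, $l(k)=sn/\{k(n-k)\}$. By convexity,
$$\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\le\int_{1/2}^{n-1/2}\frac{du}{\sqrt{u(n-u)}}\le3.15-2\sqrt{2/n}\le3.15\,(1-1/n)$$
for $n\ge2$. Multiplying by $s\sqrt{n/(n-1)}$ gives $\beta\le3.15s$.

**Step 3: Exact calibration.** If $s=0$, then $\pi^\nu$ is constant on each level. It is nonzero whenever the rule is, because $\nu$ has full support. Conversely, a vector of $\mathcal P(G)$ that is constant on each level defines a blind $0$-calibrated rule. The last claim follows from (3). ∎

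For the constructions, we need to realize selection probabilities exactly. Given $x\in\mathcal X$, write $x_v$ for its value at the type of $v$. From now on, $c$ and $C$ denote positive constants that may depend on the population and on $x$, and $N$ is large.

**Lemma S2.** *The set $\mathcal X$ has nonempty interior. For each interior point $x$, there is $\eta>0$ such that, almost surely for all large $N$,*
$$\mathcal B:=\{\pi:\ |\pi_v-x_v|\le\eta\text{ for all }v\}\subseteq\mathcal P(G_N).$$
*Moreover, $\mathrm{Opt}(G_N)/N\to\rho$ almost surely.*

*Proof.* **Step 1: Integer decompositions.** Let $\mathbf m_1,\mathbf m_2,\dots$ be the count vectors of the finitely many patterns. Let $o$ be a type with an O donor and an AB patient. Then $(o,o)$, $(o,o,o)$ and every $(o,t)$ are patterns. Hence every unit vector is an integer combination of the $\mathbf m_i$. In particular, $\mathcal K$ and $\mathcal X$ have nonempty interior.

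If $x$ is interior, then $y=(\mu_tx_t)_t$ is interior to $\mathcal K$, so $y=\sum_i\zeta_i\mathbf m_i$ with all $\zeta_i>0$. For a small $\eta_0>0$, every integer vector within $\eta_0N$ of $Ny$ equals $\sum_iz_i\mathbf m_i$ for some integers $z_i\ge N\zeta_i/2$. To see this, start from $\lfloor N\zeta_i\rfloor$ and expand the remainder in unit vectors.

**Step 2: Covering a set.** Call a vertex set *coverable* if some plan matches exactly that set. Condition on the types, and fix a set whose type counts are as in Step 1. Split it into parts of size $z_i$, one for each position of each pattern $i$.

We match the parts successively, as in Lemma S1 of Zhang et al. For a two-cycle pattern, we match the two parts along mutual edges. For a three-cycle pattern, we match the first part to the second, and then match the resulting pairs to the third part.

Each step asks for a perfect matching in a bipartite graph with sides of size $z\ge cN$. Its edges are independent and have probability at least $p=(1-\max_jr_j)^2$. By Hall's theorem, the step fails with probability at most
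$$\sum_{i=1}^z\binom zi\binom z{z-i+1}(1-p)^{i(z-i+1)}\le e^{-cN}.$$

**Step 3: Exact marginals.** Form a random set by including each $v$ independently with probability $x_v$. Its type counts concentrate around $Ny$. Hence, over both the graph and the set, it is uncoverable with probability at most $e^{-4c_1N}$ for some $c_1>0$. By Markov's inequality and Borel–Cantelli, the conditional probability given $G_N$ is almost surely eventually at most $e^{-2c_1N}$.

Let $x_*=\min_t\min\{x_t,1-x_t\}$. Choose $\eta<x_*/2$ with $1+2\eta/x_*\le e^{c_1}$. If $\|\pi-x\|_\infty\le2\eta$, using inclusion probabilities $\pi_v$ multiplies the probability of any set by at most $e^{c_1N}$. Draw a set in this way, cover it if possible, and otherwise use the empty plan. The marginals of this lottery are within $e^{-c_1N}\le\eta$ of $\pi$.

It follows that, for every $u\in\mathbb R^V$,
$$\max_{\pi\in\mathcal P(G_N)}u\cdot\pi\ge u\cdot x+2\eta\|u\|_1-\eta\|u\|_1=\max_{\pi\in\mathcal B}u\cdot\pi.$$
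By separation, $\mathcal B\subseteq\mathcal P(G_N)$.

Applying this to a sequence of interior points approaching an optimum gives $\liminf\mathrm{Opt}/N\ge\rho$. Conversely, the type counts of any plan, divided by $N$, lie in $\mathcal K$ and are at most $\mu_t+o(1)$. This gives $\limsup\mathrm{Opt}/N\le\rho$. ∎

Since $0\in\mathcal P(G_N)$, every multiple $\theta\pi$ with $\theta\in[0,1]$ and $\pi\in\mathcal B$ is also feasible. We work on the almost sure event that the type frequencies converge and that Lemma S2 holds for the countably many $x$ we use. By (4), there is $\kappa\in(0,1]$ such that eventually $\bar w_j\ge\kappa$ for all $j$.

**Proof of Proposition 2.** Steps 1–3 prove the upper bounds. Steps 4–6 construct one rule for each relaxation.

Let $P$ be the law of the labels, and let $q_*=\min_j\min\{q_j,1-q_j\}$. Call the labels of level $j$ *central* if $|k_j-q_jn_j|\le q_*n_j/2$.

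**Step 1: A localized test function.** In one level, put $\lambda=n^{-1/2}$, $H=\sum_vh_va_v$, and
$$\xi(k)=e^{-\kappa\lambda|k-qn|/4},\qquad W=\xi(k)\cosh(\lambda H),\qquad\varphi=\lambda^{-1}\xi(k)\sinh(\lambda H).$$
Since $\sum_vh_v=0$, the function $\varphi$ vanishes at both constant profiles.

Let $a_v$ increase continuously from zero to one. The derivative of $\varphi$ is almost everywhere
$$W\{h_v\pm(\kappa/4)\tanh(\lambda H)\}\ge W(h_v-\kappa/4).$$
Along this segment, $W$ changes by a factor of at most $e^{3\lambda}$. Hence, for large $n$,
$$\Delta_v\varphi(a)\ge W(a)(h_v-\kappa/2).\tag{S2}$$

Let $Q_j$ be the probability law proportional to $W\nu_j$, and let $Q=\bigotimes_jQ_j$. Define
$$\Psi=N^{-1/2}\max_j\max\{|H_j|,\,|k_j-q_jn_j|\}.$$
We claim that
$$P\le CQ,\qquad Q(\Psi>R)\le Ce^{-cR},\qquad Q\le C_RP\ \text{ on }\{\Psi\le R+1\}.\tag{S3}$$
The second bound holds for all $R\ge0$, and the third for each fixed $R$ and large $N$.

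The values $h_v$ in a level lie in an interval of length two. Hoeffding's (1963) bound for sampling without replacement therefore gives $\mathbb E_ke^{uH}\le e^{u^2n/2}$ for all real $u$. Thus $1\le\mathbb E_k\cosh(\lambda H)\le e^{1/2}$. As $\sum_k\xi(k)\asymp\sqrt n$, we obtain
$$Q_j(a)\asymp n^{-1/2}\,\xi(k)\cosh(\lambda H)\Big/\binom nk.$$
On the other hand, $P_j(a)=b(k)/\binom nk$, where $b$ is the binomial mass function. Stirling's formula gives $b(k)\le Cn^{-1/2}e^{-c(k-qn)^2/n}$ for all $k$. It also gives $b(k)\ge c_Rn^{-1/2}$ when $|k-qn|\le(R+1)\sqrt N$. These prove the first and third claims.

The second claim follows from the exponential tails of $\xi$ and the bound $\mathbb E_k[\cosh(\lambda H)e^{\lambda|H|}]\le2e^2$. In particular, some level is noncentral with $Q$-probability at most $Ce^{-c\sqrt N}$.

**Step 2: An inequality for every rule.** Given a rule, let $\pi'_v(a)=\pi_v(a^v)$ and $\omega=\sum_v|\pi_v-\pi'_v|$. The functions $\pi'_v$ are nonnegative and independent of $a_v$, although $\pi'$ need not be feasible. Primes will denote quantities computed from $\pi'$.

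We have $|\varphi|\le W\min\{\lambda^{-1},|H|\}$. Apply Lemma S1 and (S2) in level $j$, normalize, and average over the other levels. This gives
$$\mathbb E_Q\sum_{v\in V_j}(h_v-\kappa/2)\pi'_v\le\mathbb E_Q\big[A_j|S'_j|\big],\qquad A_j=\frac{n_j(n_j+1)\min\{\sqrt{n_j},|H_j|\}}{k_j(n_j-k_j)},$$
with $A_j=0$ when $k_j\in\{0,n_j\}$. For central labels, $A_j\le C\sqrt N$. For all labels, $A_j\le4(n_j+1)$, because $|H_j|\le2\min\{k_j,n_j-k_j\}$.

Since $\sum_vw_v\pi_v\le0$, we have $\sum_vw_v\pi'_v\le\omega$, and so $\sum_vh_v\pi'_v\ge\kappa T'-\omega$. Also $T\le T'+\omega$ and $|S'_j|\le|S_j|+\omega$. Summing over the levels yields
$$\mathbb E_QT\le C\sqrt N\,\mathbb E_QZ+CNe^{-c\sqrt N}\max_aZ(a).\tag{S4}$$
An $s$-calibrated, $\varepsilon$-impartial rule has $Z\le Ms+N\varepsilon$. Together with $P\le CQ$ and $T\le N$, this proves the upper bound in (a).

**Step 3: Average violations.** Fix $R\ge1$, and let $\chi=\min\{1,(R+1-\Psi)_+\}$. Then $\chi\pi$ is also a rule. Changing one label changes $\chi$ by at most $2/\sqrt N$, and does not change it if $\Psi\le R-1$. The value of $Z$ for this rule is therefore at most
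$$\chi Z+2\sqrt N\,1\{\Psi>R-1\},$$
and it is also at most $2N$. Apply (S4) to $\chi\pi$, and use (S3) and $T\le\chi T+N1\{\Psi>R\}$. We get
$$\frac{\mathbb E_PT}N\le C_R\frac{\mathbb E_PZ}{\sqrt N}+Ce^{-cR}+o(1).$$
Letting $N\to\infty$ and then $R\to\infty$ proves (b).

A rule admissible for $\mathrm{Val}_N(s,\varepsilon,\gamma)$ has $\mathbb EZ\le Ms+N\varepsilon+N\gamma$. This proves the first case of (c).

**Step 4: A rule that uses the slack.** Fix an interior point $x$ of $\mathcal X$. Define
$$Y_j=\sum_{v\in V_j}x_v(a_v-\bar a_j),\qquad\Phi=N^{-1/2}\max_j\max\{|Y_j|,\,|k_j-q_jn_j|\}.$$
Changing one label changes $Y_j$ by at most $1$, and $\Phi$ by at most $N^{-1/2}$. Also $\mathbb E\Phi^2\le1/2$. For $R\ge1$ and $\theta\in[0,1]$, set
$$g=e^{-(\Phi-R)_+},\qquad\pi_v(a)=\theta x_v\,g(a^v).$$
This rule is impartial. Since $|g(a^v)/g(a)-1|\le2/\sqrt N$, we have $\pi(a)\in\theta g(a)\mathcal B$, so it is feasible. Moreover,
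$$|S_j|\le\theta\sqrt N\,(\Phi+2)\,g\le\theta\sqrt N(R+2),\qquad\mathbb ET\ge\theta\Big(1-\frac2{\sqrt N}\Big)\Big(1-\frac1{2R^2}\Big)\sum_vx_v.$$

Taking $R=1$ and $\theta=\min\{1,s/(3\sqrt N)\}$ gives $\mathbb ET\ge c\min\{N,s\sqrt N\}$. If $s/\sqrt N\to\infty$, taking $\theta=1$ and $R=s/\sqrt N-2$ gives $\mathbb ET\ge(1-o(1))\sum_vx_v$.

For the strong tolerance, we need $|S_j|\le\min\{k_j,n_j-k_j\}/(2n_j)$. Take $R=1$ and $\theta=q_*/(12\sqrt N)$. For central labels, $|S_j|\le q_*/4$, which suffices. For noncentral labels, $\Phi\ge c\sqrt N$, so $|S_j|\le1/(2N)$. This rule meets both tolerances and has $\mathbb ET\ge c\sqrt N$.

**Step 5: A rule that uses patients' own labels.** Let $1\le R\le N^{1/4}$, and now put $\chi=\min\{1,(R+1-\Phi)_+\}$. For $v\in V_j$, set
$$\pi_v(a)=\theta\chi(a)\Big\{x_v-\frac{(a_v-\bar a_j)Y_j}{n_j\bar a_j(1-\bar a_j)}\Big\},$$
with $\pi=0$ where $\chi=0$. Where $\chi>0$, the correction to $x_v$ is $O(R/\sqrt N)$. The rule is therefore feasible and $(C\theta R/\sqrt N)$-impartial. It has $S_j=0$, because $\sum_{v\in V_j}(a_v-\bar a_j)^2=n_j\bar a_j(1-\bar a_j)$. Also $T=\theta\chi\sum_vx_v$.

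Taking $R=1$ and $\theta=\min\{1,\varepsilon\sqrt N/C\}$ gives $\mathbb ET\ge c\min\{N,\varepsilon N^{3/2}\}$. With Step 4, this completes (a). If $\varepsilon\sqrt N\to\infty$, taking $\theta=1$ and letting $R\to\infty$ slowly gives $\mathbb ET\ge(1-o(1))\sum_vx_v$.

**Step 6: A rule that fails rarely.** Suppose $\gamma\sqrt N\to\infty$. Choose a power of two $L=o(\sqrt N)$ with $L\gamma\to\infty$. We treat each level separately.

Let $i(a)$ be the least integer $i\ge0$ with $|Y(a)|\le2^i\sqrt N$, and let $L_i=\max\{1,2^{-i}L\}$. Call $a$ a *restart* if it is noncentral or if $L_{i(a)}$ divides $k$. Let $\bar x_0(a)$ and $\bar x_1(a)$ be the means of $x_v$ over the zeros and the ones. By induction on $k$, define
$$f(a)=\begin{cases}1&\text{at a restart},\\[2pt]\dfrac1{k\,\bar x_0(a)}\displaystyle\sum_{v:\,a_v=1}x_vf(a^v)&\text{otherwise},\end{cases}\qquad\pi_v(a)=x_vf(a^v).$$
This rule is impartial. Away from restarts, both groups have mean selection probability $\bar x_0(a)f(a)$, so $S=0$.

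To check feasibility, let $a$ not be a restart. Then $f(a)$ equals $\bar x_1/\bar x_0$ times a weighted average of the values $f(a^v)$ with $a_v=1$. Since $\bar x_1-\bar x_0=nY/\{k(n-k)\}$ and $a$ is central,
$$|\log(\bar x_1/\bar x_0)|\le C|Y|/N.$$
Put $i=i(a)$, and change ones to zeros in any order. During the first $2L_i\le\sqrt N/2$ steps, we have $|Y|\le2^{i+1}\sqrt N$, and the index $i(\cdot)$ stays at least $i-1$. Within these steps, $k$ reaches a multiple of $2L_i$, and that profile is a restart. Unrolling the recursion gives
$$|\log f(a)|\le2L_i\cdot C2^{i+1}/\sqrt N\le CL/\sqrt N\to0,$$
uniformly in $a$. Hence $\pi(a)\in\mathcal B$ at every profile, and $T=(1+o(1))\sum_vx_v$.

It remains to bound the probability of a restart. By (S1), $\Pr\{i(a)=i\mid k\}\le4^{1-i}$. By unimodality of the binomial law, $\Pr(L_i\text{ divides }k)\le2^i/L+C/\sqrt N$. Noncentral labels have probability $O(1/N)$. Summing over $i$ and the levels bounds the failure probability by $C/L\le\gamma$.

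**Step 7: Conclusion.** Suppose the sum in (c) diverges. Then every subsequence has a further subsequence along which one of its three terms diverges. Steps 4–6 give $\liminf\mathrm{Val}_N/N\ge\sum_t\mu_tx_t$. Letting this value approach $\rho$ completes the proof. ∎

**Proof of Proposition 3.** We omit the subscript $N$ from $s$, $\delta$ and $\Lambda$.

**Step 1: Weak association.** Let $P_\delta$ be the law of the labels, and let $P_0$ be the law with $e_t=q_j$. Their Kullback–Leibler divergence is at most $CN\delta^2$. By Proposition 2(a), any impartial $s$-calibrated rule satisfies
$$\mathbb E_0T/N\le Cs/\sqrt N\le e^{-\Lambda/3}.$$
Toss a coin with success probability $T(a)/N$. The divergence between Bernoulli laws with means $u$ and $u_0$ is at least $u\log(1/u_0)-\log2$. The data-processing inequality therefore gives
$$\mathbb E_\delta T/N\le3(CN\delta^2+\log2)/\Lambda.$$
This proves (a).

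**Step 2: The upper bound $\rho_d$.** For the rest of the proof, assume $N\delta^2/\Lambda\to\infty$. Put $B=N\delta$, so that $\sqrt N=o(B)$.

Under an impartial rule, $\pi_v$ is independent of $a_v$. Hence
$$\mathbb ES_j=\delta\sum_{v\in V_j}d_v\,\mathbb E\pi_v-\mathbb E[(\bar a_j-q_j)T_j].$$
The mean of $d_v$ on $V_j$ tends to zero, so the last term is $o(N\delta)+O(\sqrt N)=o(B)$. As $|S_j|\le1$, we obtain $\sum_{v\in V_j}d_v\mathbb E\pi_v=o(N)$.

Every limit point of the type averages of $\mathbb E\pi_v$ is thus feasible for (5). Therefore $\limsup\mathrm{Val}_N/N\le\rho_d$.

**Step 3: An exact identity.** For distinct $u,v\in V_j$, let $\psi_{vu}=-\psi_{uv}$ be functions that depend on neither $a_u$ nor $a_v$. Put
$$c_{uv}=\frac{k_j-a_u-a_v+1}{n_j},\qquad\tilde\pi_v=\sum_{u\in V_j\setminus\{v\}}(a_u-c_{uv})\,\psi_{vu}.$$
Then $\tilde\pi_v$ does not depend on $a_v$. Collecting the two terms of each pair gives
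$$\sum_{v\in V_j}(a_v-\bar a_j)\tilde\pi_v=\sum_{\{u,v\}}\psi_{vu}\,(a_v-a_u)(\bar a_j-c_{uv})=0,\tag{S5}$$
because $c_{uv}=\bar a_j$ whenever $a_u\ne a_v$. It remains to choose $\psi$ and to secure feasibility.

**Step 4: Choosing $\psi$.** Let $x$ be feasible for (5) and interior to $\mathcal X$. For $u\in V_j$, put $p_u=d_u/\sum_{t\in\mathcal T_j}\mu_td_t^2$. Define
$$D_j=\sum_{u\in V_j}p_u(a_u-\bar a_j),\qquad Y_j=\sum_{u\in V_j}x_u(a_u-\bar a_j),\qquad\Phi=\max_j\max\{|D_j/B-1|,\,|Y_j|/B\}.$$
We have $\mathbb ED_j=(1+o(1))B$. The constraints in (5) give $\mathbb EY_j=o(B)$. Both variances are $O(N)$, so $\Phi\to0$ in probability. Changing one label changes $\Phi$ by at most $C/B$.

Choose $\tau>0$ with $3\tau(1+\max_u|p_u|)\le\eta/2$. Set
$$\theta=s/N=e^{-\Lambda},\qquad K=4\Lambda/\tau,\qquad g=e^{-K(\Phi-\tau)_+}.$$
Then $K/B\le K/(N\delta^2)\to0$. Let $a^{uv}$ be $a$ with both coordinates set to zero, and take
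$$\psi_{vu}(a)=B^{-1}(x_vp_u-x_up_v)\,g(a^{uv}).$$
Uniformly over all profiles, $g(a^{uv})=g(a)\{1+O(K/B)\}$ and $c_{uv}=\bar a_j+O(1/N)$. Summing over $u$ gives
$$\tilde\pi_v(a)=g(a)\Big\{x_v\frac{D_j}B-p_v\frac{Y_j}B+O\Big(\frac K{N\delta^2}\Big)\Big\}.\tag{S6}$$
In particular, $\tilde\pi(a)\in g(a)\mathcal B$ whenever $\Phi(a)\le3\tau$.

**Step 5: Truncation.** Define
$$\pi_v(a)=\theta x_v+(1-\theta)\,\tilde\pi_v(a)\,1\{\Phi(a^v)\le2\tau\}.$$
This does not depend on $a_v$. We check feasibility and calibration in two cases.

Suppose $\Phi(a)\le3\tau/2$. Then all the indicators equal one, and $\pi(a)$ is a convex combination of feasible vectors. By (S5), $|S_j|=\theta|Y_j|\le\theta N=s$.

Suppose $\Phi(a)>3\tau/2$. If $\Phi(a)>3\tau$, all the indicators vanish. Otherwise, $0\le\tilde\pi_v\le g\le e^{-K\tau/2}=\theta^2$. In both situations $|\pi_v/\theta-x_v|\le\theta\le\eta$, so $\pi(a)\in\theta\mathcal B$. Thus $\pi(a)$ is feasible and $0\le\pi_v\le\theta$, which again gives $|S_j|\le s$.

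The rule is therefore impartial and $s$-calibrated at every profile. Since $\Phi\to0$ in probability, (S6) gives $\mathbb ET/N\to\sum_t\mu_tx_t$. If (5) has a feasible point interior to $\mathcal X$, then by convexity such points have values arbitrarily close to $\rho_d$. Together with Step 2, this proves (b). ∎
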